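\documentclass[draftcls, onecolumn, 12pt]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[noadjust]{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{{\bf P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The Least Singular Value in Generalized\\Distributed Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized Distributed Compressive Sensing (GDCS) jointly recovers sparse signals whose components are shared by arbitrary groups of sensors. Its measurement bound guarantees that Gaussian measurements are injective on the signal subspace. However, the bound does not say how much the reconstruction amplifies noise. In this paper, we determine the least singular value of the measurement map, from above and below, for every GDCS model and every allocation of measurements that permits recovery. We do the same for the mean squared error under white noise. The constants depend only on the number of sensors $J$ and the law of the matrix entries, which needs only a bounded density and a finite fourth moment. In particular, with $D$ unknowns and at least $s$ spare measurements in every sensor group, the least singular value is at least of order $\sqrt{s+1}\,\big((s+1)/(D+s+1)\big)^{J/2}$. This order is attained for every $J$.
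\end{abstract}

\section{Introduction}

A sparse signal can be reconstructed from a small number of linear measurements. When several sensors observe related signals, joint reconstruction reduces that number further. Baron \emph{et al.} \cite{Baron} and Duarte \emph{et al.} \cite{Duarte} quantified the saving for one common component and one innovation per sensor. Park \emph{et al.} \cite{Park} introduced GDCS, in which any group of sensors may share a component. Their main result \cite[Theorem 3]{Park} gives a condition under which Gaussian measurements determine the signals with probability one, when the locations of the coefficients are known.

However, a unique solution may be arbitrarily sensitive to noise. The sensitivity is measured by the least singular value of the measurement map. For one sensor, it is well understood \cite{Edelman,RV09}. For two sensors, decoders that know the supports are studied in \cite{Coluccia,Shirazinia}, and Yang \emph{et al.} \cite{Yang} find the asymptotic least squares variance for two well conditioned covariances, away from the recovery threshold.

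Random matrix theory covers other parts of the problem. Rudelson and Zeitouni \cite{RZ} and Cook \cite{Cook} bound the least singular value from below for square matrices with independent entries and a broadly connected variance profile. Bandeira \emph{et al.} \cite{BBvH} locate the spectrum of general Gaussian matrices up to an additive error, which does not resolve singular values near zero. Closest to our examples, Kr\"uger and Renfrew \cite{KR} show how a fixed pattern of zero blocks determines the singularity of the limiting spectral density, and they examine the least singular value numerically. Huang \emph{et al.} \cite{Huang} relate zero patterns to peaks in regression risk.

A GDCS matrix may have dependent entries, large zero blocks and very unequal block sizes. To our knowledge, no earlier result gives the order of its least singular value throughout the measurement region. The contributions of this paper are as follows.

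\begin{enumerate}[$\circ$]
\item We replace the uniqueness conclusion of \cite[Theorem 3]{Park} by matching upper and lower bounds on the least singular value. They hold whenever recovery is possible, including the case of no spare measurements, and they allow non-Gaussian entries.
\item We determine the mean squared error under white noise, on the same region, up to a factor $e^{O(J)}$.
\item We find the worst possible order of noise amplification in terms of the numbers of sensors, unknowns and spare measurements.
\end{enumerate}

Section II recalls the single sensor case and Section III describes the model. Section IV states the bounds and Section V concludes. The proofs are in the Appendix.

\section{Compressive Sensing Background}

Let ${\bf x}\in\R^N$ have a known support of size $K$, and let it be measured by an $M\times N$ matrix with i.i.d.\ entries of mean zero and variance one. Recovery requires $M\ge K$. Its stability is governed by the least singular value $\sigma$ of an $M\times K$ submatrix. For subgaussian entries, Rudelson and Vershynin \cite{RV09} proved
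\begin{equation}\label{eq:rv}
\Pr\big\{\sigma\le\epsilon(\sqrt M-\sqrt{K-1})\big\}\le (C\epsilon)^{M-K+1}+e^{-cM}.
\end{equation}
The scale $\sqrt M-\sqrt{K-1}$ covers both square and tall matrices. We seek its counterpart for a sensor network.

\section{Joint Sparse Signal Model}

We use the model of \cite{Park}. Let $\Lambda=\{1,\dots,J\}$. The signals ${\bf x}_j\in\R^N$ are stacked as ${\bf X}=\bP\Theta$, where $\Theta\in\R^D$ and the location matrix $\bP\in\{0,1\}^{JN\times D}$ has rank $D\ge1$. Each column of $\bP$ is specified by a sample index $n$ and a nonempty set $\Pi\subseteq\Lambda$. It has a one at sample $n$ of every sensor in $\Pi$, and zeros elsewhere. This includes full common, partial common and innovation information, with arbitrary overlaps.

Sorting rows and columns by sample index makes $\bP$ block diagonal. Each of these \emph{sample blocks} is a zero-one matrix with $J$ rows and at most $J$ columns. We write $P_j$ for the rows of sensor $j$, $P_\Gamma$ for those of a set $\Gamma$, and $\Sigma_j=P_j^TP_j$.

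Sensor $j$ uses a matrix $\Phi_j\in\R^{M_j\times N}$. Throughout, the entries of all these matrices are i.i.d., with mean zero, variance one, a bounded density and a finite fourth moment. With ${\bf\Phi}=\operatorname{diag}(\Phi_1,\dots,\Phi_J)$, the decoder receives ${\bf Y}={\bf\Phi X}+{\bf W}$, where $\bf W$ is noise. For the measurement tuple $M=(M_1,\dots,M_J)$, set
\begin{equation}
G=G(M)=\sum_{j\in\Lambda}P_j^T\Phi_j^T\Phi_jP_j,\qquad
\sigma=\min_{\Theta\ne0}\frac{\|{\bf\Phi}\bP\Theta\|}{\|\bP\Theta\|}.
\end{equation}
Norms are Euclidean or spectral unless marked otherwise. If $G$ is invertible, then $\sigma^{-2}=\|\bP G^{-1}\bP^T\|$.

When $\|{\bf W}\|\le\epsilon$, the worst case error of least squares is $\epsilon/\sigma$. No decoder does better, because two opposite ensembles of norm $\epsilon/\sigma$ can both produce ${\bf Y}=0$. When $\bf W$ is white with unit variance, the mean squared error of least squares at sensor $j$, given $\bf\Phi$, is
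\begin{equation}
T_j(M)=\tr(\Sigma_jG^{-1}).
\end{equation}

\section{Theoretical Bound on the Noise Amplification}

We first recall the existing bound. We then define the quantities in the new bound, evaluate them for three sensors, and state the general results.

Write $M(\Gamma)=\sum_{j\in\Gamma}M_j$. Let $O(\Gamma)$ count the columns of $\bP$ of two kinds: those with $\Pi\subseteq\Gamma$, and those for which $\Pi$ meets both $\Gamma$ and $\Gamma^c$ and which overlap another column at every sensor of $\Pi\setminus\Gamma$.

\begin{theorem}[\cite{Park}, Achievable, known $\bP$]\label{thm:old}
If the entries are Gaussian and $M(\Gamma)\ge O(\Gamma)$ for all $\Gamma\subseteq\Lambda$, then $\sigma>0$ almost surely.
\end{theorem}

\begin{definition}[Feasible measurement tuple]
Let $f(\Gamma)=D-\rank P_{\Gamma^c}$. A tuple $M$ is feasible if $M(\Gamma)\ge f(\Gamma)$ for all $\Gamma\subseteq\Lambda$.
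\end{definition}

The ensembles vanishing outside $\Gamma$ form a space of dimension $f(\Gamma)$. Hence an infeasible tuple gives $\sigma=0$ for all matrices.

Every tuple allowed by Theorem \ref{thm:old} is feasible. Indeed, a column not counted in $O(\Gamma)$ either vanishes on $\Gamma$, or is the only nonzero column in some row of $P_{\Gamma^c}$. These columns remain independent in $P_{\Gamma^c}$, so $f(\Gamma)\le O(\Gamma)$.

\begin{definition}[Weighted number of bases]
Let $\Sigma(z)=\sum_jz_j\Sigma_j$. Define numbers $\gamma(M)$ and matrices $H(M)$ by
\begin{equation}\label{eq:gen}
e^{z_1+\dots+z_J}\det\Sigma(z)=\sum_M\gamma(M)z^M,\qquad
e^{z_1+\dots+z_J}\adj\Sigma(z)=\sum_MH(M)z^M,
\end{equation}
where $\adj$ is the adjugate. Both are zero if an entry of $M$ is negative.
\end{definition}

By the Cauchy--Binet formula,
\begin{equation}\label{eq:bases}
\gamma(M)=\sum_S\frac{\det(\bP_S)^2}{\prod_j(M_j-\alpha_j(S))!}.
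\end{equation}
Here $S$ runs over sets of $D$ rows, $\alpha_j(S)$ counts those of sensor $j$, and terms with some $\alpha_j(S)>M_j$ are zero. By the matroid intersection theorem \cite{Edmonds}, the largest independent set of rows with at most $M_j$ from each sensor $j$ has size $\min_\Gamma\{M(\Gamma)+\rank P_{\Gamma^c}\}$. Thus $\gamma(M)>0$ exactly when $M$ is feasible. This criterion is classical, and our contribution is the quantitative estimate.

\begin{definition}[Strength of a sensor]\label{def:v}
For feasible $M$, with $e_j$ the $j$th unit vector, let
\begin{equation}
w_j(M)=\frac{\gamma(M)}{\gamma(M+e_j)},\qquad
r_j=\left(1-\frac{w_j(M)}{w_j(M+2e_j)}\right)^{-1},\qquad
v_j=\frac{r_j\,w_j(M)}{M_j+1}.
\end{equation}
We call $v_j$ the strength of sensor $j$. The strength of the network is
\begin{equation}\label{eq:vstar}
v_*=\min_{\Gamma:\,f(\Gamma)>0}\ \max_{j\in\Gamma}v_j .
\end{equation}
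\end{definition}

Lemma \ref{lem:r} in the Appendix shows that $1<r_j<\infty$. The polynomial $\det\Sigma(z)$ is a product over the sample blocks and has at most $(D+1)^{J-1}$ terms. So $v_*$ can be evaluated in polynomial time for fixed $J$.

For one sensor with $M=D+s$, we get $\gamma(M)=1/s!$ and
\[
v_*=\frac{(s+1)(s+3)}{2(M+1)}.
\]
This is the square of the scale in (\ref{eq:rv}), up to absolute constants.

\subsection{The three sensors network}

Consider two networks with $D=3K$ and $M=(K,K,K)$. In the first, each sensor has an innovation of sparsity $K$ and nothing is shared. Then $w_j=1$ and $r_j=3/2$, so $v_*=3/(2K+2)$.

In the second, there are three components of sparsity $K$ with disjoint supports, observed by $\{1\}$, $\{1,2\}$ and $\{2,3\}$. Now
\[
\det\Sigma(z)=z_1^K(z_1+z_2)^K(z_2+z_3)^K,\qquad \gamma(M)=1,\qquad\gamma(M+e_1)=1+K+K^2.
\]
Lemma \ref{lem:r} gives $r_1\le3$, so $v_*\le v_1\le3K^{-3}$.

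Theorem \ref{thm:old} gives the same guarantee for both networks. The results below show that $\sigma$ is of order $K^{-1/2}$ in the first and $K^{-3/2}$ in the second.

\subsection{The general case}

Fix an exponent $0<p<2/5$. If the entries have finite moments of all orders, as in the Gaussian case, any $0<p<1/2$ is allowed. Below, $C_0$ depends only on $p$ and the law of the entries, while $C$ may also depend on $J$. Neither depends on $N$, $D$, $\bP$ or $M$.

\begin{theorem}[White noise, known $\bP$]\label{thm:white}
Let $M$ be feasible and $Q=H(M)/\gamma(M)$. Then $G$ is invertible almost surely. For every fixed nonzero matrix $\Omega\succeq0$ and both choices of sign,
\begin{equation}\label{eq:white}
\E\left[\left(\frac{\tr(\Omega G^{-1})}{\tr(\Omega Q)}\right)^{\pm p}\right]\le C_0^J .
\end{equation}
For $\Omega=\Sigma_j$, the numerator is $T_j(M)$ and the denominator is $(M_j+1)/w_j(M)-1$.
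\end{theorem}

When the supports are disjoint, $\gamma(M)\prod_jM_j!$ counts the matchings that cover all coefficients in the bipartite graph of \cite{Park}. The proof of Theorem \ref{thm:old} uses the existence of one matching. Theorem \ref{thm:white} says that the error at sensor $j$ is comparable to the relative increase in their number when that sensor takes one more measurement.

The next theorem is our main result.

\begin{theorem}[Least singular value, known $\bP$]\label{thm:main}
For every full rank GDCS location matrix, every feasible $M$ and every $t\ge1$,
\begin{equation}\label{eq:main}
\Pr\{\sigma^2<v_*/t\}\le Ct^{-p},\qquad
\Pr\{\sigma^2>t\,v_*\}\le Ct^{-p/3}.
\end{equation}
\end{theorem}

Letting $t\to\infty$ in the first inequality recovers Theorem \ref{thm:old}. The second shows that the scale $v_*$ is correct for each individual model and tuple. The exponent $p$ in the first inequality cannot exceed $1/2$, even for a $1\times1$ Gaussian matrix.

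We also obtain a bound that needs no computation of $\gamma$.

\begin{corollary}[Bound in terms of spare measurements]\label{cor}
Let $s=\min_{\Gamma\ne\emptyset}\{M(\Gamma)-f(\Gamma)\}$, and suppose $s\ge0$. For every $t\ge1$,
\begin{equation}\label{eq:cor}
\Pr\left\{\sigma^2<\frac{s+1}{t}\left(\frac{s+1}{D+s+1}\right)^{J}\right\}\le Ct^{-p}.
\end{equation}
Conversely, for all integers $J,K\ge1$ and $0\le s\le K/2$, there are a model with $D=JK$ and a tuple with this value of $s$ such that
\begin{equation}\label{eq:sharp}
v_*\le3\cdot2^{J-1}(s+1)^{J+1}K^{-J}.
\end{equation}
\end{corollary}

By (\ref{eq:main}) and (\ref{eq:sharp}), the scale in (\ref{eq:cor}) is optimal up to a factor depending on $J$. With no spare measurements, the worst noise amplification $1/\sigma$ is of order $D^{J/2}$.

\section{Conclusions}

We determined the least singular value and the white noise error of GDCS, up to constants, on the whole measurement region. The results assume a known location matrix and entries with a density. Their probability bounds are polynomial, so for one sensor with many spare measurements (\ref{eq:rv}) gives a stronger tail. Finding the optimal tail for each network, and treating discrete entries, remain for future work.

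\appendix
\section*{Proofs of Theorems \ref{thm:white} and \ref{thm:main} and Corollary \ref{cor}}

We prove Theorem \ref{thm:white} by revealing the rows one at a time and following a ratio of conditional expectations. We then apply it with rows removed from, or added to, one sensor. This converts estimates of traces into estimates of spectral norms. Constants may change from line to line.

\subsection{Preliminaries}

A real polynomial is \emph{stable} if it has no zero with all variables in the open upper half plane. Let $\mathcal S$ consist of zero and the stable polynomials with nonnegative coefficients. We use the following standard facts \cite{BBL,MSS}.
\begin{enumerate}[$\circ$]
\item If all $B_i\succeq0$, then $\det(B_0+\sum_{i\ge1}z_iB_i)\in\mathcal S$.
\item $\mathcal S$ is closed under products, the operators $\partial_z$ and $1+\partial_z$, and setting a variable to a nonnegative number.
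\item $\mathcal S$ is closed under homogenization \cite[Theorem 4.5]{BBL}, and hence under taking homogeneous parts.
\end{enumerate}

For a row $\phi^T$ of $\Phi_j$ and any fixed $B$, the matrix determinant lemma gives
\begin{equation}\label{eq:mss}
\E\det(B+P_j^T\phi\phi^TP_j)=(1+\partial_z)\det(B+z\Sigma_j)\big|_{z=0}.
\end{equation}
Thus averaging these determinants over rows keeps them in $\mathcal S$. This use of (\ref{eq:mss}) is due to Marcus, Spielman and Srivastava \cite{MSS}. Applying it to all rows in $\det(G+tuu^T)=\det G+t\,u^T(\adj G)u$ gives
\begin{equation}\label{eq:expect}
\E\det G=\gamma(M)\prod_jM_j!,\qquad \E\adj G=H(M)\prod_jM_j! .
\end{equation}
For feasible $M$, $\det G$ is therefore a nonzero polynomial in the entries. Since they have a density, $G\succ0$ almost surely, and $Q\succ0$. Differentiating the first series in (\ref{eq:gen}) with respect to $z_j$ gives
\begin{equation}\label{eq:rho}
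\rho_j(M):=1+\tr(\Sigma_jQ)=\frac{M_j+1}{w_j(M)}.
\end{equation}
In particular, $v_j=r_j/\rho_j(M)$.

\begin{lemma}[Coefficient inequalities]\label{lem:coef}
If $\sum_k(a_k+tb_k)z^k\in\mathcal S$, then, with $b_{-1}=0$,
\[
{\rm(i)}\ \ a_kb_{k+1}\le a_{k+1}b_k,\qquad {\rm(ii)}\ \ a_{k+1}b_{k-1}\le a_kb_k .
\]
\end{lemma}
\begin{proof}
Let $g(z)+th(z)$ be the $k$th derivative in $z$. If $g=0$, then (i) is trivial. Otherwise stability forces $\operatorname{Im}(h/g)\le0$ in the upper half plane. Hence $gh'\le g'h$ on the real line, and $z=0$ gives (i). For (ii), homogenize with a variable $z_0$, set $z=1$, and apply (i) to the resulting polynomial $\sum_k(a_k+tb_{k-1})z_0^{d-k}$.
\end{proof}

\begin{lemma}[Bounds on $Q$]\label{lem:Q}
For feasible $M$ and all $x,u\in\R^D$,
\[
w_j(M)P_jQP_j^T\preceq I,\qquad
(x^Tu)^2\le J\,(u^TQu)\sum_jw_j(M)\|P_jx\|^2 .
\]
\end{lemma}
\begin{proof}
For a unit vector $y$, the polynomial
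\[
\det\big(\Sigma(z)-z_jP_j^Tyy^TP_j\big)=\det\Sigma(z)-z_j\,y^TP_j(\adj\Sigma(z))P_j^Ty
\]
has nonnegative coefficients, because $I-yy^T\succeq0$. Hence $P_jH(M-e_j)P_j^T\preceq\gamma(M)I$ for every $M$. Using this at $M+e_j$ proves the first claim.

Put $Y_j=H(M-e_j)/\gamma(M)\succeq0$, so that $P_jY_jP_j^T\preceq I$. The identity $\Sigma(z)\adj\Sigma(z)=\det\Sigma(z)\,I$ gives $\sum_j\Sigma_jY_j=I$.

Fix all entries of $M$ except $M_j$. By (\ref{eq:mss}), the series $\sum_{M_j}(\gamma(M)+t\,u^TH(M)u)z^{M_j}$ is $e^z$ times a member of $\mathcal S$. Approximate $e^z$ by $(1+z/n)^n$ and apply Lemma \ref{lem:coef}(ii). This gives $Y_j\preceq w_j(M)Q$. Therefore
\[
|x^Tu|\le\sum_j\|P_jx\|\,\|P_jY_ju\|\le\sum_j\|P_jx\|\sqrt{u^TY_ju}\le\sqrt{u^TQu}\sum_j\sqrt{w_j(M)}\,\|P_jx\|.
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The next lemma shows that $r_j$ is, up to constants, the number of rows needed to change $w_j$ by a constant factor. We use Darroch's theorem \cite{Darroch}: every mode of a sum of independent Bernoulli variables is within distance one of its mean. Its application to coefficient ratios follows Pitman \cite{Pitman}.

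\begin{lemma}[Changing the number of rows]\label{lem:r}
Let $M$ be feasible. Let $m_0$ be the least feasible value of $M_j$ when the other entries are fixed, and let $q\ge0$ be an integer.
\begin{enumerate}[(a)]
\item $1<r_j\le2(M_j-m_0)+3$.
\item If $q\le(r_j-3)/2$, then $M-qe_j$ is feasible and $w_j(M-qe_j)\ge w_j(M)/2$.
\item If $L\ge1$ and $q\ge4Lr_j$, then $w_j(M+qe_j)\ge Lw_j(M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\gamma_m$ and $w(m)$ for $\gamma$ and $w_j$ as functions of the $j$th entry. Then $\sum_m\gamma_mz^m=e^za(z)$ with $0\ne a\in\mathcal S$. The roots $-\lambda_i$ of $a$ are nonpositive, and $m_0$ of them are zero.

For $x>0$, the distribution proportional to $\gamma_mx^m$ is that of a Poisson variable plus independent Bernoulli variables. Its mean
\[
\mu(x)=x+\sum_i\frac{x}{x+\lambda_i}
\]
is concave, strictly increasing and at least $m_0$. At $x=w(m)$, both $m$ and $m+1$ are modes, by log-concavity. Darroch's theorem, applied to $(1+z/n)^na(z)$ with $n\to\infty$, gives
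\begin{equation}\label{eq:darroch}
m\le\mu(w(m))\le m+1\qquad(m\ge m_0).
\end{equation}

Put $w=w(M_j)$ and $\lambda=w(M_j+2)/w$. Then $1\le\mu(\lambda w)-\mu(w)\le3$. So $\lambda>1$ and $r_j-1=1/(\lambda-1)>0$. By concavity,
\[
\mu(w)-\mu(w/2)\ge\frac{r_j-1}{2},\qquad
\mu(Lw)-\mu(w)\le3\max\Big\{1,\frac{L-1}{\lambda-1}\Big\}\le3Lr_j .
\]
The first inequality gives $m_0\le\mu(w/2)\le M_j-(r_j-3)/2$. This proves (a), and with (\ref{eq:darroch}) it proves (b). Under the assumption of (c), the second gives $\mu(Lw)\le M_j+q\le\mu(w(M_j+q))$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:white}}

For a row $\phi^T$ and an integer $m\ge1$, define
\[
\mathcal U_m=\{U:0\preceq U\preceq I,\ \tr U\le m\},\qquad
\xi_U=1+\frac{\phi^TU\phi-\tr U}{m}.
\]
We use the following result of Rudelson and Vershynin \cite{RV15}. If $\phi$ has independent entries with uniformly bounded densities and $U$ is an orthogonal projection of rank $k$, then
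\begin{equation}\label{eq:ball}
\Pr\{\|U\phi\|^2\le\epsilon k\}\le(C_0\epsilon)^{k/2}\qquad(\epsilon>0).
\end{equation}

\begin{lemma}[Effect of one row]\label{lem:step}
If $U,U'\in\mathcal U_m$ and $\|U-U'\|_F\le2$, then
\[
\E(\xi_{U'}/\xi_U)^p\le1+C_0m^{-5/4}.
\]
\end{lemma}
\begin{proof}
We first show that $\E\xi_U^{-q}$ is bounded uniformly in $U$ and $m$ in two cases: for fixed $0<q<1/2$ and all $m$, and for $q=4$ and $m\ge16$. This expectation is convex in $U$, and $\mathcal U_m$ is the convex hull of the orthogonal projections of rank $k\le m$. For such a projection, $\xi_U=(m-k+\|U\phi\|^2)/m$. If $k\le m/2$, then $\xi_U\ge1/2$. Otherwise $\xi_U\ge\|U\phi\|^2/(2k)$, and (\ref{eq:ball}) applies with $k\ge1$ or $k\ge9$, respectively.

Let $m<16$. For $b\ge2$, H\"older's inequality gives
\[
\E(\xi_{U'}/\xi_U)^p\le(\E\xi_{U'}^b)^{p/b}\big(\E\xi_U^{-pb/(b-p)}\big)^{1-p/b}.
\]
The first factor is bounded if the entries have a finite moment of order $2b$. To see this, diagonalize $U'$ and use $\tr U'\le m$ and the uniform bound on $\E|\phi^Ty|^{2b}$ over unit vectors $y$. The second factor is bounded if $pb/(b-p)<1/2$. We take $b=2$ when $p<2/5$, and $b$ large otherwise.

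Let $m\ge16$. For symmetric $V$, independence gives $\operatorname{Var}(\phi^TV\phi)\le C_0\|V\|_F^2$. Hence $\E(\xi_U-1)^2\le C_0/m$ and $\E(\xi_{U'}-\xi_U)^2\le C_0/m^2$. By Chebyshev's inequality,
\[
\E(\xi_U^{-1}-1)^2\le4\E(\xi_U-1)^2+\big(\E\xi_U^{-4}\cdot\Pr\{\xi_U<1/2\}\big)^{1/2}\le C_0m^{-1/2}.
\]
Since $\E\xi_U=\E\xi_{U'}=1$,
\[
\E(\xi_{U'}/\xi_U)-1=\E\big[(\xi_{U'}-\xi_U)(\xi_U^{-1}-1)\big]\le C_0m^{-5/4}.
\]
Jensen's inequality completes the proof.
\end{proof}

\emph{Step 1: Regularization.} Append the rows of $\eta I_D$ to every $P_j$, append $D$ independent columns to every $\Phi_j$, and add $\eta I$ to $G$. As $\eta\downarrow0$, the new $G$ converges to the old one. By (\ref{eq:mss}) and (\ref{eq:expect}), $\E\adj G/\E\det G$ converges to $Q$. By Fatou's lemma, it suffices to prove (\ref{eq:white}) for the regularized system, with $\E\adj G/\E\det G$ in place of $Q$.

Reveal the rows one at a time, sensor by sensor, and follow
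\[
\tau=\frac{\E[\tr(\Omega\adj G)\mid\text{revealed rows}]}{\E[\det G\mid\text{revealed rows}]}.
\]
This ratio starts at $\tr(\Omega Q)$ and ends at $\tr(\Omega G^{-1})$.

\emph{Step 2: The change in $\tau$.} First let $\Omega=uu^T$ with $u\ne0$. Suppose that the current sensor $j$ has $m$ unrevealed rows, of which $\phi^T$ is the next. Let $B\succ0$ be $G$ without these $m$ rows, and let $\E'$ average over the later sensors. For a vector $y$, expand
\begin{align}
F(z,\zeta,t)&=\E'\det\big(B+z\Sigma_j+\zeta P_j^Tyy^TP_j+tuu^T\big)\nonumber\\
&=\sum_{k\ge0}(a_k+tb_k)z^k+\zeta\sum_{k\ge1}y^T(A_k+tB_k)y\,z^{k-1},\label{eq:F}
\end{align}
where $A_k,B_k$ are symmetric and do not depend on $y$. Put $A_0=B_0=0$.

We have $F\in\mathcal S$, so $A_k,B_k\succeq0$. For unit $y$, the polynomial $F(z,-z,t)$ has nonnegative coefficients, so $A_k\preceq a_kI$ and $B_k\preceq b_kI$. At $\zeta=0$, the sum of $\partial_\zeta F$ over an orthonormal basis of vectors $y$ equals $\partial_zF$. Hence $\tr A_k=ka_k$ and $\tr B_k=kb_k$.

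Since $B,\Sigma_j\succ0$, we have $a_k>0$ exactly for $0\le k\le D$, and $b_k>0$ exactly for $0\le k<D$. On these ranges, put $U_k=A_k/a_k$ and $U_k'=B_k/b_k$. Both lie between $0$ and $I$ and have trace $k$.

Write $(m)_k=m(m-1)\cdots(m-k+1)$. By (\ref{eq:mss}), the conditional expectation of $\det(G+tuu^T)$ before $\phi$ is revealed is $\sum_k(m)_k(a_k+tb_k)$. Afterwards, it is $(1+\partial_z)^{m-1}F(z,1,t)|_{z=0}$ with $y=\phi$, which equals
\[
\sum_k(m)_k\,a_k\Big(1+\frac{\phi^TU_k\phi-k}{m}\Big)+t\sum_k(m)_k\,b_k\Big(1+\frac{\phi^TU'_k\phi-k}{m}\Big).
\]
Define probability distributions $\pi_k\propto(m)_ka_k$ and $\pi'_k\propto(m)_kb_k$. Then $\tau$ is multiplied by $\xi_{U'}/\xi_U$, where
\[
U=\sum_k\pi_kU_k\in\mathcal U_m,\qquad U'=\sum_k\pi'_kU'_k\in\mathcal U_m.
\]

\emph{Step 3: The matrices $U$ and $U'$ are close.} Let $0\le k<D$. Lemma \ref{lem:coef}(ii), applied to $F(z,\zeta,0)$, gives $U_k\preceq U_{k+1}$. The homogeneous part of $F$ of degree $k+1$, evaluated at $z=1$, is
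\[
a_{k+1}+tb_k+\zeta\,y^TA_{k+1}y+\zeta t\,y^TB_ky\in\mathcal S.
\]
Lemma \ref{lem:coef}(i) therefore gives $U'_k\preceq U_{k+1}$.

Next apply Lemma \ref{lem:coef} to $F(z,0,t)$. On the support of $\pi$, the ratio $\pi'_k/\pi_k\propto b_k/a_k$ is nonincreasing, while
\[
\frac{\pi'_{k-1}}{\pi_k}\propto\frac{b_{k-1}}{(m-k+1)a_k}
\]
is nondecreasing. Hence $\pi'$ is stochastically below $\pi$, and $\pi$ is stochastically below $\pi'$ shifted up by one. Any mass of the shifted distribution outside the support of $\pi$ lies above that support, so it does not affect this conclusion.

For $\bar U=\sum_k\pi'_kU_{k+1}$, it follows that
\[
U\preceq\bar U,\qquad U'\preceq\bar U,\qquad \tr(\bar U-U)\le\tr(\bar U-U')=1.
\]
Thus $\|U-U'\|_F\le2$.

For general $\Omega=\sum_iu_iu_i^T$, the matrix $U$ is unchanged and $U'$ is a convex combination of the matrices obtained from the $u_i$. So the same bound holds.

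\emph{Step 4: Multiplying the changes.} Lemma \ref{lem:step} applies conditionally at each row, also with $U$ and $U'$ interchanged. The left side of (\ref{eq:white}) is therefore at most
\[
\prod_{j\in\Lambda}\prod_{m=1}^{M_j}(1+C_0m^{-5/4}).
\]
Since $\sum_mm^{-5/4}<\infty$, this proves (\ref{eq:white}). The last statement of the theorem is (\ref{eq:rho}). \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}

By Theorem \ref{thm:white}, every feasible tuple satisfies
\begin{equation}\label{eq:T}
\E\left[\left(\frac{1+T_j(M)}{\rho_j(M)}\right)^{\pm p}\right]\le C.
\end{equation}
Indeed, this ratio lies between one and $T_j(M)/\tr(\Sigma_jQ)$, and it equals one if $\Sigma_j=0$. Put
\[
R_j=\|P_jG^{-1}P_j^T\|=\max\{\|P_jx\|^2:x^TGx\le1\}.
\]
Then $R_j\le T_j(M)$ and $R_j\le\sigma^{-2}\le\sum_kR_k$. The next lemma is an instance of the small ball method of Koltchinskii and Mendelson \cite{KM}.

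\begin{lemma}[From trace to norm]\label{lem:norm}
If $q\ge1$ and $M-qe_j$ is feasible, then $\E R_j^p\le C\big(\rho_j(M-qe_j)/q\big)^p$.
\end{lemma}
\begin{proof}
Let $\phi_1^T,\dots,\phi_q^T$ be the last $q$ rows of $\Phi_j$. Condition on all other rows, which form $G_0=G(M-qe_j)\succ0$. Let
\[
\Delta=\sup_{x^TG_0x\le1}\Big(\E_\phi|\phi^TP_jx|-\frac1q\sum_{i=1}^q|\phi_i^TP_jx|\Big).
\]
With independent random signs $\varepsilon_i$, symmetrization and contraction \cite{LT} give
\[
\E[\Delta\mid G_0]\le\frac2q\,\E\Big[\Big\|G_0^{-1/2}P_j^T\sum_i\varepsilon_i\phi_i\Big\|\,\Big|\,G_0\Big]\le2\sqrt{\tr(\Sigma_jG_0^{-1})/q}.
\]
The fourth moment assumption and H\"older's inequality give $\E|\phi^Ty|\ge c\|y\|$, with $c>0$ depending only on the law of the entries.

If $x^TGx\le1$, then $x^TG_0x\le1$ and $q^{-1}\sum_i|\phi_i^TP_jx|\le q^{-1/2}$. Hence $c\sqrt{R_j}\le\Delta+q^{-1/2}$. Since $2p<1$, conditional Jensen's inequality and (\ref{eq:T}) prove the claim.
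\end{proof}

\emph{Lower bound on $\sigma$.} We claim that $\E R_j^p\le Cv_j^{-p}$ for every $j$. If $r_j<5$, this follows from $R_j\le T_j(M)$, (\ref{eq:T}) and $\rho_j(M)=r_j/v_j$. If $r_j\ge5$, take $q=\lfloor(r_j-3)/2\rfloor\ge r_j/7$. By Lemma \ref{lem:r}(b), $M-qe_j$ is feasible and $\rho_j(M-qe_j)\le2\rho_j(M)$. The claim then follows from Lemma \ref{lem:norm}.

By (\ref{eq:vstar}), the set $\Gamma_0=\{j:v_j<v_*\}$ has $f(\Gamma_0)=0$. So every sample block remains injective when the rows of $\Gamma_0$ are deleted. For given $J$ there are finitely many possible sample blocks. Therefore
\[
\|\bP x\|^2\le C\sum_{j\notin\Gamma_0}\|P_jx\|^2\le C\,(x^TGx)\sum_{j\notin\Gamma_0}R_j
\]
for all $x$. It follows that $\E\sigma^{-2p}\le C\sum_{j\notin\Gamma_0}\E R_j^p\le Cv_*^{-p}$. Markov's inequality gives the first part of (\ref{eq:main}).

\emph{Upper bound on $\sigma$.} Choose $\Gamma$ attaining the minimum in (\ref{eq:vstar}). Fix $\ell\ge1$ and put $L=4\ell^2$. There are two cases.

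Suppose first that $5Lr_j\le M_j+1$ for some $j\in\Gamma$. Add $q=\lceil4Lr_j\rceil\le5Lr_j$ independent rows to sensor $j$, and call the resulting matrix $G_+$. By Lemma \ref{lem:r}(c) and (\ref{eq:rho}),
\[
\rho_j(M+qe_j)\le\frac{2(M_j+1)}{Lw_j(M)}=\frac{\rho_j(M)}{2\ell^2}.
\]
By (\ref{eq:T}), with probability at least $1-C\ell^{-p}$ we have both
\[
1+T_j(M)\ge\frac{\rho_j(M)}{\ell}\qquad\text{and}\qquad1+T_j(M+qe_j)\le\frac{\rho_j(M)}{2\ell}.
\]
The matrix $P_j(G^{-1}-G_+^{-1})P_j^T$ is positive semidefinite, has rank at most $q$, and has norm at most $R_j$. Its trace is $T_j(M)-T_j(M+qe_j)$. On the event above,
\[
\sigma^{-2}\ge R_j\ge\frac{\rho_j(M)}{2\ell q}\ge\frac1{40\ell^3v_j}\ge\frac1{40\ell^3v_*}.
\]

Otherwise every $j\in\Gamma$ satisfies $w_j(M)=v_j(M_j+1)/r_j<20\ell^2v_*$. Since $f(\Gamma)>0$, there is $x$ with $P_{\Gamma^c}x=0$ and $\|\bP x\|=1$. Let $u=\bP^T\bP x$, so that $x^Tu=1$. Lemma \ref{lem:Q} gives $u^TQu\ge1/(20J\ell^2v_*)$. By Theorem \ref{thm:white}, with probability at least $1-C\ell^{-p}$,
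\[
\sigma^{-2}\ge u^TG^{-1}u\ge\frac1{20J\ell^3v_*}.
\]

In both cases $\Pr\{\sigma^2>40J\ell^3v_*\}\le C\ell^{-p}$. This is the second part of (\ref{eq:main}) for $t\ge40J$. Smaller $t$ are covered by enlarging $C$. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor}}

\begin{lemma}[Inequality for a sensor group]\label{lem:cut}
For feasible $M$ and nonempty $\Gamma$, with $w_k=w_k(M)$,
\[
M(\Gamma)-f(\Gamma)+1\le2\Big(\sum_{k\in\Gamma}w_k\Big)\Big(1+J^JD\sum_{l\notin\Gamma}\frac1{w_l}\Big).
\]
\end{lemma}
\begin{proof}
Fix $j\in\Gamma$ and put $M'=M+e_j$. For every basis $S$ of rows,
\begin{equation}\label{eq:split}
M'(\Gamma)-f(\Gamma)=\sum_{k\in\Gamma}(M'_k-\alpha_k(S))+d(S),\qquad
d(S)=\rank P_{\Gamma^c}-\sum_{l\notin\Gamma}\alpha_l(S).
\end{equation}
At least $d(S)$ rows of $P_{\Gamma^c}$ lie outside the span of the rows of $S$ that belong to $\Gamma^c$. Each such row, say of sensor $l$, can replace a row of $S$ from some sensor $k\in\Gamma$, giving a new basis $S'$.

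The two rows lie in the same sample block. A nonzero minor of that block has square between $1$ and $J^J$, by Hadamard's inequality. Hence $\det(\bP_S)^2\le J^J\det(\bP_{S'})^2$. Given $S'$, $k$ and $l$, there are at most $D$ choices of $S$. Also $M'-\alpha(S)=M'-e_k+e_l-\alpha(S')$.

Summing (\ref{eq:split}) with the weights in (\ref{eq:bases}) for $M'$, we get
\begin{equation}\label{eq:count}
(M'(\Gamma)-f(\Gamma))\gamma(M')\le\sum_{k\in\Gamma}\Big(\gamma(M'-e_k)+J^JD\sum_{l\notin\Gamma}\gamma(M'-e_k+e_l)\Big).
\end{equation}
Set $e_0=0$ and $w_0=1$. It remains to show that
\begin{equation}\label{eq:exchange}
\frac{\gamma(M'-e_k+e_l)}{\gamma(M')}\le\frac{2w_k}{w_l}\qquad(k\in\Gamma,\ l\in\Gamma^c\cup\{0\}).
\end{equation}
This is immediate if $k=j$ or $M_k=0$. Otherwise we use a standard argument for Lorentzian polynomials \cite{BH}.

Let $Z(M)=\gamma(M)\prod_iM_i!$. For large $n$, apply $\partial_z^{M-e_k}\partial_{z_0}^{\,n+D-M(\Lambda)-1}$ to $\det\Sigma(z)\,(z_0+\dots+z_J)^n/n!$. The result is a quadratic form in $\mathcal S$ with Hessian
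\[
g_{ab}=Z(M-e_k+e_a+e_b)\qquad(0\le a,b\le J).
\]
Such a Hessian has at most one positive eigenvalue \cite{BH}. Since $g_{kk}>0$, the matrix $(g_{ak}g_{kb}/g_{kk}-g_{ab})_{a,b}$ is positive semidefinite. Its diagonal entries are at most $g_{ak}^2/g_{kk}$. Its $(j,l)$ entry is therefore at least $-g_{jk}g_{kl}/g_{kk}$, which means
\[
Z(M'-e_k+e_l)Z(M+e_k)\le2Z(M+e_j)Z(M+e_l).
\]
Dividing out the factorials gives (\ref{eq:exchange}), with an additional factor $M_k/(M_k+1)<1$ on the right.
\end{proof}

Order the sensors so that $w_1\le\dots\le w_J$. Put $y_k=1+D/w_k$ and $y_{J+1}=1$. Lemma \ref{lem:cut} for $\Gamma=\{1,\dots,k\}$ gives $s+1\le Cw_ky_{k+1}$. Hence $y_k\le C(1+D/(s+1))y_{k+1}$. By Lemma \ref{lem:Q} and $\rank P_j\le D$,
\begin{equation}\label{eq:rhobound}
\rho_j(M)\le y_j\le C\Big(1+\frac D{s+1}\Big)^J.
\end{equation}

If $s\ge1$, take $q=\lceil s/2\rceil\le M_j$. The tuple $M-qe_j$ has at least $\lfloor s/2\rfloor$ spare measurements in every nonempty group. Applying (\ref{eq:rhobound}) to this tuple and using Lemma \ref{lem:norm}, we obtain
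\[
\E R_j^p\le C\left(\frac1{s+1}\Big(1+\frac D{s+1}\Big)^J\right)^p .
\]
If $s=0$, the same bound follows from $R_j\le T_j(M)$, (\ref{eq:T}) and (\ref{eq:rhobound}). Since $\sigma^{-2}\le\sum_jR_j$, Markov's inequality proves (\ref{eq:cor}).

For the converse, take components of sparsity $K$ with disjoint supports, observed by the sets $\{1\},\{1,2\},\dots,\{J-1,J\}$. Let $M=(K+s,K,\dots,K)$. The groups $\{1,\dots,j\}$ have exactly $s$ spare measurements, and all other nonempty groups have at least $K$. Since $\det\Sigma(z)=z_1^K\prod_{j<J}(z_j+z_{j+1})^K$,
\[
\gamma(M)=\sum_{s=k_0\ge k_1\ge\dots\ge k_{J-1}\ge0}\ \frac1{k_{J-1}!}\prod_{j=1}^{J-1}\frac{\binom K{k_j}}{(k_{j-1}-k_j)!}.
\]
Increasing all of $k_0,\dots,k_{J-1}$ by one maps these terms injectively to terms of $\gamma(M+e_1)$. It multiplies each term by at least $(K-s)^{J-1}/(s+1)^J$. Thus
\[
w_1(M)\le\frac{(s+1)^J}{(K-s)^{J-1}}.
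\]
Lemma \ref{lem:r}(a), with $m_0=K$, gives $r_1\le3(s+1)$. Finally, $f(\{1\})=K>0$, so $v_*\le v_1=r_1w_1(M)/(K+s+1)$. For $s\le K/2$ this proves (\ref{eq:sharp}). \hfill$\blacksquare$

\end{document}
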